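\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\tphi}{\widetilde{\phi}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\wopt}{w^{\{opt\}}}
\newcommand{\br}[1]{\langle #1\rangle}

\title{\bf Two-Pass Ensemble Learning for Point Estimation with Optimal Excess Mean Squared Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators of a common parameter can be combined with weights that a neural network has learned from simulations. For two root-$n$ estimators, a Lipschitz optimal weight and network error $\epsilon$, the theorem of Zhan, Fu and Kang bounds the excess mean squared error (MSE) over the best linear combination by $O(n^{-3/2}+\epsilon/n)$. We smooth the network and evaluate it twice. The excess becomes $O(n^{-2}+\epsilon^2/n+\rho n^{-3/2})$, where the index $\rho$ vanishes for centered normal errors and is $O(n^{-1/2})$ for common estimators such as sample means and medians. The order $n^{-2}+\rho n^{-3/2}$ is minimax optimal over all estimators for every $\rho\in[0,1]$, while the original estimator can have excess of order $n^{-3/2}$ even if $\rho=\epsilon=0$. With higher moments, we obtain a bound whose constant does not depend on the number of base estimators. In regular models it gives $O(n^{-2}+\epsilon^2/n)$ with no smoothness assumption on the optimal weight or on the network.
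\end{abstract}

\section{Introduction}

When several estimators of one parameter are available, a weighted average can be more accurate than each of them \citep{graybill1959,bates1969}. The best weights depend on unknown quantities, so the best average is only an oracle. In a parametric model, \citet{lavancier2016} evaluate the optimal weights at a pilot estimate. With $K$ root-$n$ estimators and a root-$n$ accurate MSE matrix, their Corollary 3.2 gives an excess MSE over the oracle of order $K^{1/2}n^{-5/4}$. \citet{zhan2021} learn the weight function in advance with a deep neural network (DNN), so that the estimator can be fixed before any data are collected. For $K=2$, their Theorem 1 gives the order $n^{-3/2}+\epsilon/n$, where $\epsilon$ is the error of the network.

That bound is linear in the error of the weight, although a nonrandom error would enter the MSE quadratically. The cause is the dependence between the estimated weight and the estimators it multiplies. The same dependence appears in forecast combination \citep{claeskens2016}. It restricts the number of subsample estimators in \citet{guerre2026}, and in an empirical Bayes problem \citet{chen2026} obtain quadratic regret for a frozen weight while leaving open the risk with the random weight. For smooth weight functions in fixed dimension, an excess of order $n^{-2}$ is familiar from expansions for generalized least squares and moment methods \citep{rothenberg1984,carroll1988,newey2004}. Such expansions do not cover Lipschitz weights or ReLU networks, and we show that the plug-in estimator can then miss this order.

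In this article, we obtain a quadratic bound by changing how the network is used. It is trained to correct the whole pilot estimate, smoothed, and evaluated a second time at the corrected pilot. Iterating estimated weights is an old device \citep{carroll1988,hansen1996}. It is also known that, in normal models, a weight which is suitably independent of the errors contributes only quadratically \citep{graybill1959,kackar1984}. What is new here is a finite-sample bound for nonsmooth weights and inexact networks, a matching lower bound over all estimators, and a version that is uniform in $K$.

Section \ref{sec:frame} sets up the problem, and Section \ref{sec:net} describes the network and its smoothing. The estimator and the upper bounds are in Section \ref{sec:point}. Section \ref{sec:lower} uses three normal models to prove optimality and to show what a single pass loses. Section \ref{sec:disc} discusses limitations. All proofs are in the Appendices.

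\section{An ensemble estimator and its oracle}\label{sec:frame}

The law of the data is indexed by $\phi=(\theta,\omega)\in\Phi\subset\R^d$, with a scalar target $\theta$ and a nuisance parameter $\omega$. We are given estimators $T_1,\dots,T_K$ of $\theta$ and $\widehat\omega$ of $\omega$, all with finite second moments. Define the pilot and the contrasts by
\[
\hphi=(T_1,\widehat\omega),\qquad D=(T_1-T_2,\dots,T_1-T_K)^\top .
\]
Expectations and $L^p$ norms $\|\cdot\|_p$ are taken under $\phi$ unless a subscript names another parameter value. We write $|\cdot|$ for the Euclidean norm and $\br{y}=1+|y|$.

Regress the error of the pilot on the contrasts:
\[
\beta(\phi)=E\{(\hphi-\phi)D^\top\}\{E(DD^\top)\}^{+},\qquad \tphi=\hphi-\beta(\phi)D,
\]
where $+$ denotes the Moore--Penrose inverse. The normal equations are
\begin{equation}\label{eq:normal}
E\{(\tphi-\phi)D^\top\}=0 .
\end{equation}
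Let $\beta_j$ be the $j$th row of $\beta=\beta(\phi)$. The first coordinate $\tU=T_1-\beta_1D$ of $\tphi$ has the smallest MSE among combinations of $T_1,\dots,T_K$ with nonrandom weights summing to one. For $K=2$, it is $\wopt T_1+(1-\wopt)T_2$ with $\wopt=1-\beta_1$.

The excess MSE of an estimator $U$ is $\Ex(U)=E(U-\theta)^2-E(\tU-\theta)^2$. For a random row vector $\widehat b$,
\begin{equation}\label{eq:excess}
\Ex(T_1-\widehat bD)=E\big[\{(\widehat b-\beta_1)D\}^2\big]-2E\big\{(\tU-\theta)(\widehat b-\beta_1)D\big\}.
\end{equation}
The last term vanishes for nonrandom $\widehat b$, and the task is to keep it small when $\widehat b$ depends on the data.

For $K=2$, let $V$ be the larger MSE of $T_1$ and $T_2$. Let $\widetilde V_4$ be the largest fourth moment of the errors of $T_1$, $T_2$ and $\widehat\omega$. Theorem 1 of \citet{zhan2021} bounds the excess MSE of their estimator by $S_1+S_2$, where
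\begin{equation}\label{eq:old}
S_1=s_1\widetilde V_4+s_2V^{1/2}\widetilde V_4^{1/2},\qquad
S_2=4\epsilon_d^2V+4\epsilon_dV^{1/2}(S_1+V)^{1/2}.
\end{equation}
Here $\epsilon_d$ is the approximation error of the network, and $s_1,s_2$ depend on $d$ and on a bound for its gradient. Their conditions also make $\wopt$ bounded and Lipschitz. When $V\asymp n^{-1}$ and $\widetilde V_4\asymp n^{-2}$, the bound has order $n^{-3/2}+\epsilon_d/n$.

\section{A smoothed network to approximate $\beta$}\label{sec:net}

\subsection{Training and smoothing}

Training proceeds as in \citet{zhan2021}, except that the Monte Carlo labels estimate all $d$ rows of $\beta$. The same simulated data sets supply every row. We regard the fitted network, extended beyond $\Phi$, as a fixed bounded measurable map $b:\R^d\to\R^{d\times(K-1)}$. Its error therefore includes both approximation and training error.

Let $k$ be the probability density on $\R^d$ proportional to $(1-|u|^2)_+^3$. It is symmetric and twice continuously differentiable. For a bandwidth $h\ge0$, the smoothed network is
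\[
b_h(t)=\int b(t-hu)k(u)\,du,
\]
with rows $b_{h,j}$. In particular, $b_0=b$ when the subscript is the bandwidth.

\subsection{Approximation error of the smoothed network}

For $K=2$, we use the following conditions at the true $\phi$, with constants $\sigma,L>0$, $\kappa\ge1$ and $\epsilon\ge0$.
\begin{enumerate}
\item[A.1] $\|\hphi-\phi\|_4\le\kappa\sigma$, $\|D\|_4\le\kappa\sigma$, $|\beta_1(\phi)|\le\kappa$ and $\sup|b|\le\kappa$.
\item[A.2] For $j=1$, there is an $L$-Lipschitz $g_j:\R^d\to\R$ such that the $j$th row $b_j$ of $b$ satisfies $\sup|b_j-g_j|\le\epsilon$, and $|g_j(\phi)-\beta_j(\phi)|\le\epsilon$.
\item[A.3] The same holds for $j=2,\dots,d$.
\end{enumerate}
{\bf Remarks:} One may take $\sigma=\widetilde V_4^{1/4}$ in A.1. Condition A.2 holds if the network has uniform error $\epsilon$ and either the optimal weight or the network is $L$-Lipschitz. For a convex $\Phi$, extend the network by projection onto the closure of $\Phi$. For a general $\Phi$, replace $b_j$ by a truncation of $t\mapsto\inf_{s\in\Phi}\{b_j(s)+L|t-s|\}$, as in \citet{mcshane1934}. Thus A.1 and A.2 are available in the setting of \citet{zhan2021}, with $\epsilon=\epsilon_d$ if training is exact. Condition A.3 is the corresponding requirement on the additional outputs.

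From now on, $C$ and $c$ are positive constants that depend only on $d$, $\kappa$ and the moment order $p$ introduced below.

\begin{prop}\label{prop:smooth}
Let $h=\sigma+\epsilon/L$. Each row $j$ that satisfies the requirement in A.2 obeys
\[
|b_{h,j}(\phi)-\beta_j(\phi)|\le3Lh,\qquad \sup|\nabla b_{h,j}|\le CL,\qquad \sup|\nabla^2b_{h,j}|\le CL/\sigma .
\]
\end{prop}

See Appendix A for the proof. Smoothing provides a second derivative, and the error it adds has the order $L\sigma+\epsilon$ that the weight already had.

\section{Point estimation of $\theta$}\label{sec:point}

\subsection{Construct the two-pass estimator}

Given the data, compute
\begin{equation}\label{eq:two}
\hphi^{(1)}=\hphi-b_h(\hphi)D,\qquad U^{(2)}=T_1-b_{h,1}(\hphi^{(1)})D .
\end{equation}
Our estimator is $U^{(2)}$. It can be specified in advance and needs no simulation from the model after the data arrive. Denote the first coordinate of $\hphi^{(1)}$ by $U_h^{(1)}$, so that $U_0^{(1)}$ is the estimator of \citet{zhan2021}.

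The first pass makes $\hphi^{(1)}$ close to $\tphi$. The last term of \eqref{eq:excess} is then nearly the expectation of $D$ times a function of
\[
Y=(\tphi-\phi)/\sigma .
\]
For centered normal errors, every such expectation is zero by \eqref{eq:normal}. To measure the departure from this case, fix $p\ge4$. Let $\mathcal H_p$ consist of the $C^2$ functions $H:\R^d\to\R$ with $|H(0)|\le1$ and $|\nabla H(y)|,|\nabla^2H(y)|\le\br y^{p-3}$. Define
\[
\rho_p=\sup\big\{|E\{aD\,H(Y)\}|:\ H\in\mathcal H_p,\ \|aD\|_p\le1\big\},
\]
where $a$ ranges over nonrandom row vectors. Since $|H(y)|\le\br y^{p-2}$, we always have $\rho_p\le(1+\|Y\|_p)^{p-2}$.

\subsection{Mean squared error with two base estimators}

\begin{thm}\label{thm:two}
Let $K=2$ and $h=\sigma+\epsilon/L$. Under A.1 and A.2,
\begin{equation}\label{eq:main1}
|\Ex(U^{(2)})|\le C\big(L^2\sigma^4+\epsilon^2V+L\sigma^2V^{1/2}\big).
\end{equation}
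Under A.1--A.3, we also have
\begin{equation}\label{eq:main2}
|\Ex(U^{(2)})|\le C\big(L^2\sigma^4+\epsilon^2V+\rho_4L\sigma^3\big).
\end{equation}
\end{thm}

The proof is in Appendix B. It uses four moments and does not require independent observations. With $\sigma^4=\widetilde V_4$, inequality \eqref{eq:main1} recovers the order of \eqref{eq:old} and removes its term linear in the network error. Inequality \eqref{eq:main2} multiplies the remaining third-order term by $\rho_4$. The next proposition, proved in Appendix C, shows when this factor is small.

\begin{prop}\label{prop:rho}
Suppose that $\|Y\|_p<\infty$.
\begin{enumerate}
\item[(i)] If $E(D\mid Y)=0$, then $\rho_p=0$. This includes centered normal $(D,Y)$.
\item[(ii)] Let $K=2$. If, along a sequence of problems, $\|Y\|_4$ is bounded and $(D/\|D\|_4,Y)$ converges in law to a centered normal vector, then $\rho_4\to0$.
\item[(iii)] Suppose that on some probability space
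\[
D=\sum_{i=1}^ND_i+\Delta_D,\qquad Y=N^{-1/2}\sum_{i=1}^N\eta_i+\Delta_Y,
\]
where the pairs $(D_i,\eta_i)$ are independent and centered, and $\|\eta_i\|_p\le\kappa$. If $\|\Delta_Y\|_p\le r\le\kappa$ and $\|a\Delta_D\|_p\le r\|aD\|_p$ for all $a$, then $\rho_p\le C(N^{-1/2}+r)$.
\end{enumerate}
\end{prop}

For root-$n$ estimators, joint asymptotic normality as in (ii) thus gives $o(n^{-3/2})+O(\epsilon^2/n)$. Under (iii) with $N\asymp n$ and $r=O(n^{-1/2})$, we obtain
\begin{equation}\label{eq:rate}
\Ex(U^{(2)})=O(n^{-2}+\epsilon^2/n).
\end{equation}

Part (iii) also covers order statistics. Suppose that the data are independent and identically distributed (i.i.d.) with quantile function $Q\in C^2[0,1]$, and put $N=n+1$. We may write $x_{(j)}=Q(\Gamma_j/\Gamma_N)$ jointly in $j$, where $\Gamma_j=e_1+\dots+e_j$ and the $e_i$ are independent standard exponential variables. Set
\[
u_j=\Gamma_j/\Gamma_N-j/N,\qquad \ell_j=N^{-1}\sum_{i=1}^N(1\{i\le j\}-j/N)(e_i-1).
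\]
Then $u_j-\ell_j=u_j(1-\Gamma_N/N)$ and $|u_j|\le1$. In every $L^p$ and uniformly in $j$, this gives first $u_j=O(n^{-1/2})$, and then
\[
x_{(j)}=Q(j/N)+Q'(j/N)\ell_j+O(n^{-1}).
\]
Consequently $\rho_4=O(n^{-1/2})$ if $nE(D^2)$ is bounded below and all the estimators have the form $\sum_jc_jx_{(j)}$ with $\sum_j|c_j|=O(1)$ and bias $O(n^{-1})$. The mean and median of a symmetric law are of this form.

The oracle improves on $T_1$ by $(1-\wopt)^2E(D^2)$. If \eqref{eq:rate} holds and $E(D^2)\asymp n^{-1}$, then $U^{(2)}$ beats $T_1$ once $|1-\wopt|$ exceeds a multiple of $n^{-1/2}+\epsilon$. To draw that conclusion from \eqref{eq:old}, one needs a multiple of $n^{-1/4}+\epsilon_d^{1/2}$.

\subsection{Mean squared error with any number of base estimators}

For large $K$, we measure an error in the weights by its effect on the estimator. Put
\begin{equation}\label{eq:delta}
m=d+2,\qquad p=2m(m+1)+2,\qquad
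\delta=\int_{\R^d}\frac{\|\{b(\phi+\sigma s)-\beta(\phi)\}D\|_p}{\sigma\,\br s^{m}}\,ds .
\end{equation}
Thus $\delta$ is the relative error of the network, averaged over a neighborhood of $\phi$ of size $\sigma$.

\begin{thm}\label{thm:many}
Let $K\ge2$ be arbitrary and $h=\sigma$. If $\|\hphi-\phi\|_p\le\kappa\sigma$, $\|Y\|_p\le\kappa$ and $\delta\le\kappa$, then
\[
|\Ex(U^{(2)})|\le C\sigma^2(\delta^2+\rho_p\delta),
\]
where $C$ depends only on $d$ and $\kappa$.
\end{thm}

Appendix D contains the proof. The convolution writes the random correction as an integral of contrasts with nonrandom coefficients. These can be bounded one at a time, so the norm of the vector $D$ never enters.

To bound $\delta$, consider $n\ge2\kappa^2$ i.i.d.\ observations with density $f_\phi$, and take $h=\sigma=n^{-1/2}$. Assume the following at every $\phi\in\Phi$, with $p$ as in \eqref{eq:delta}.
\begin{enumerate}
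\item[B.1] $\Phi$ is compact and convex with diameter at most $\kappa$, and $\|\hphi-\phi\|_2\le\kappa\sigma$.
\item[B.2] The stacked vector $W_\phi=(\hphi-\phi,D)$ equals $n^{-1}\sum_i\Psi_\phi(x_i)+\Delta_\phi$, where $E\Psi_\phi=0$. For all row vectors $a$,
\[
\|aW_\phi\|_p\le\kappa\|aW_\phi\|_2,\qquad \|a\Delta_\phi\|_p\le\kappa\sigma\|aW_\phi\|_2 .
\]
\item[B.3] One of the following holds for all $t\in\Phi$ with $|t-\phi|\le\sigma$:
\begin{enumerate}
\item[(a)] $|\log(f_t/f_\phi)|\le\kappa\sigma$, and the influence function $(I,-\beta)\Psi_\phi$ of $\tphi$ has $L^p$ norm at most $\kappa$;
\item[(b)] $\chi^2(f_t\,\|\,f_\phi)\le\kappa\sigma^2$, and $\|a\Psi_\phi\|_p\le\kappa\|a\Psi_\phi\|_2$ for all $a$.
\end{enumerate}
\end{enumerate}
{\bf Remarks:} These conditions ask for no continuity of $\beta$ or $b$ and no lower bound on the eigenvalues of $E(DD^\top)$. Condition B.2 does ask that each linear combination be nearly linear relative to its own size. For unbiased sample averages, $\Delta_\phi=0$. Then B.2 holds for every $K$ if $\Psi_\phi$ is normal. By Rosenthal's inequality, it also holds if $\|a\Psi_\phi\|_\infty\le n^{1/2}\|a\Psi_\phi\|_2$ for all $a$.

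For $t\in\Phi$, let $e(t)=n^{1/2}\|\{b(t)-\beta(t)\}D\|_{2,t}$. Then $e(t)^2/n$ is the excess least squares loss of the network on data simulated at $t$.

\begin{coro}\label{cor:regular}
Assume B.1--B.3 and $\sup_\Phi e\le\epsilon\le1$. The following bounds hold with $C$ independent of $K$.
\begin{enumerate}
\item[(i)] If $b$ is extended by projection onto $\Phi$, then
\[
\sup_{\phi\in\Phi}|\Ex(U^{(2)})|\le C(n^{-2}+\epsilon^2/n).
\]
\item[(ii)] Suppose instead that $b=0$ outside $\Phi$. For $0<\tau\le1$, let $\Phi_\tau$ be the set of points whose ball of radius $\tau$ lies in $\Phi$. Then
\[
\int_{\Phi_\tau}|\Ex(U^{(2)})|\,d\phi\le C\Big\{\frac1{\tau^2n^2}+\frac1n\int_\Phi e(t)^2dt\Big\}.
\]
\end{enumerate}
\end{coro}

The proof in Appendix E shows that regularity of the model forces $\beta$ to be Lipschitz at scales above $n^{-1/2}$, in the norm used in \eqref{eq:delta}. Part (ii) involves the mean square error of the network, which is the kind of error that least squares training controls.

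\section{Optimality in three normal models}\label{sec:lower}

Let $v_i,e_i,e_i'$, $i=1,\dots,n$, be independent standard normal variables. We observe $x_i=(u_i,v_i,z_i)$ as specified in Table \ref{tab:models}. In each model $\widehat\omega=\bar z$ and $T_2=T_1-D$, where a bar denotes a sample mean. The network is exact, meaning that $b$ is $\beta$ composed with the projection onto $\Phi$. Conditions A.1--A.3 then hold at every $\phi$ with $\sigma=n^{-1/2}$, $L=1$, $\epsilon=0$ and an absolute constant $\kappa$.

\begin{table}[ht]
\centering\small
\caption{The three models, with $0\le\lambda\le1$ in Model II.}\label{tab:models}
\medskip
\begin{tabular}{lccc}
 & Model I & Model II & Model III\\[4pt]
$\Phi$ & $[-10,10]\times[-1,1]$ & $[-1,1]^2$ & $[-1,1]^2$\\
$u_i$ & $\theta+\omega v_i+e_i$ & $\theta+e_i$ & $\theta-|\omega|v_i+e_i$\\
$z_i$ & $\omega+e_i'$ & $\omega+e_i'$ & $\omega+v_i+e_i+e_i'$\\
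$D$ & $\bar v$ & $\bar v+\lambda n^{-1/2}$ & $\bar v$\\
$T_1$ & $\bar u$ & $\bar u(1-D)$ & $\bar u$\\
$\beta^\top$ & $(\omega,0)$ & $(-\theta,0)$ & $(-|\omega|,1)$\\
$\tphi-\phi$ & $(\bar e,\bar e')$ & $(\bar e(1-D),\bar e')$ & $(\bar e,\bar e+\bar e')$
\end{tabular}
\end{table}

\subsection{A lower bound for all estimators}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $n\ge10$ and $\rho\in[0,1]$, either Model I or Model II with a suitable $\lambda$ satisfies $\sup_\Phi\rho_4\le\rho$ and
\[
\inf_U\sup_{\phi\in\Phi}\Ex(U)\ge c\,(n^{-2}+\rho n^{-3/2}).
\]
The infimum is over all estimators based on the full sample. In Model I, the left side is at least $1/(5n^2)$.
\end{thm}

The proof, in Appendix F, rests on the van Trees inequality. Model II uses shrinkage of order $n^{-1/2}$, as does the minimax binomial estimator of \citet{hodges1950}.

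Theorems \ref{thm:two} and \ref{thm:lower} identify $n^{-2}+\rho n^{-3/2}$ as the worst-case minimax order for problems that satisfy A.1--A.3 with the above constants and $\rho_4\le\rho$. In particular, the term $n^{-3/2}$ in \eqref{eq:old} cannot be removed under moment and Lipschitz conditions alone. Model I satisfies B.1, B.2 and B.3(b), so the order $n^{-2}$ in Corollary \ref{cor:regular}(i) is optimal too. As for the network term, a weight that is off by $\epsilon$ costs $\epsilon^2E(D^2)$ even when it is evaluated at the true $\phi$.

\subsection{The loss from a single pass}

In Model III the base estimators are unbiased and normal, $\rho_4=0$, and a ReLU network represents $b$ exactly. Theorem \ref{thm:two} gives $\sup_\Phi|\Ex(U^{(2)})|\le Cn^{-2}$.

\begin{prop}\label{prop:one}
In Model III at $\phi=0$,
\[
\Ex(U_0^{(1)})=\frac{4}{\sqrt{6\pi}}\,n^{-3/2}+O(n^{-2}).
\]
Moreover, $\inf_{0\le h\le1/2}\Ex(U_h^{(1)})\ge cn^{-5/3}$ for all large $n$.
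\end{prop}

This is proved in Appendix G. Here $U_0^{(1)}$ is both the estimator of \citet{zhan2021} and the plug-in average of \citet{lavancier2016} with the projected pilot. Hence no sharper analysis of these estimators can yield \eqref{eq:rate}, and smoothing without the second pass does not yield it either.

\section{Discussion}\label{sec:disc}

For regular estimators, the two-pass construction reduces the bound on the relative excess MSE from order $n^{-1/2}+\epsilon$ to its square. Under B.1--B.3, adding base estimators costs nothing in the bound beyond the error of the network. More estimators will generally require more simulation to keep that error small.

The results have some limits. We take the error of the fitted network as given and treat the convolution as exact. The constants, and the number of moments in Theorem \ref{thm:many}, are not optimized, and we report no numerical study. The order $n^{-2}$ needs conditions beyond those of \citet{zhan2021}, as Theorem \ref{thm:lower} indicates. Finally, if the optimal weight changes by a constant over a distance $\sigma$, as it may near the decision threshold of an adaptive trial, neither \eqref{eq:old} nor our bounds are of smaller order than the MSE itself.

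\section*{Appendices}

\subsection*{A. Proof of Proposition \ref{prop:smooth}}

For $|u|\le1$, we have $|b_j(t-hu)-g_j(t)|\le\epsilon+Lh\le2Lh$. Averaging at $t=\phi$ and using $|g_j(\phi)-\beta_j(\phi)|\le Lh$ gives the first claim. For a multi-index $\alpha$ of order one or two, $\int\partial^\alpha k=0$. Hence
\[
\partial^\alpha b_{h,j}(t)=h^{-|\alpha|}\int\{b_j(t-hu)-g_j(t)\}\,\partial^\alpha k(u)\,du,
\]
whose absolute value is at most $CLh^{1-|\alpha|}$. Since $h\ge\sigma$, the other claims follow. \qed

\subsection*{B. Proof of Theorem \ref{thm:two}}

Write $F=b_{h,1}$ and $R=\tU-\theta=\sigma Y_1$. We have $E(R^2)\le V$ and $E(D^2)\le4V$. By A.1, $\|R\|_4$ and $\|\hphi^{(1)}-\phi\|_4$ are at most $C\sigma$. Since $E(RD)=0$, identity \eqref{eq:excess} reads $\Ex(U^{(2)})=I-2J$, where
\[
I=E\big[\{F(\hphi^{(1)})-\beta_1\}^2D^2\big],\qquad J=E\big[RD\{F(\hphi^{(1)})-F(\phi)\}\big].
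\]
Proposition \ref{prop:smooth} gives $|F(\hphi^{(1)})-\beta_1|\le C(\epsilon+L\sigma+L|\hphi^{(1)}-\phi|)$. By H\"older's inequality,
\[
I\le C(\epsilon^2V+L^2\sigma^4),\qquad |J|\le CL\|R\|_2\|D\|_4\|\hphi^{(1)}-\phi\|_4\le CL\sigma^2V^{1/2}.
\]
This proves \eqref{eq:main1}.

Now assume A.3, and split $J=J_1+J_2$ with
\[
J_1=E\big[RD\{F(\hphi^{(1)})-F(\tphi)\}\big],\qquad J_2=E\big[RD\{F(\tphi)-F(\phi)\}\big].
\]
Applying Proposition \ref{prop:smooth} to every row, we get
\[
|\hphi^{(1)}-\tphi|=|b_h(\hphi)-\beta|\,|D|\le C(\epsilon+L\sigma+L|\hphi-\phi|)|D| .
\]
It follows that
\[
|J_1|\le CL\epsilon\|R\|_2\|D\|_4^2+CL^2\sigma^4\le C(\epsilon^2V+L^2\sigma^4).
\]
Finally, $J_2=L\sigma^2E\{DH(Y)\}$ for
\[
H(y)=y_1\{F(\phi+\sigma y)-F(\phi)\}/(L\sigma).
\]
The factor multiplying $y_1$ vanishes at zero and has first and second derivatives bounded by $C$. Thus $H(0)=0$ and $|\nabla H(y)|,|\nabla^2H(y)|\le C\br y$, so $H/C\in\mathcal H_4$. Therefore $|J_2|\le CL\sigma^2\rho_4\|D\|_4\le C\rho_4L\sigma^3$, which proves \eqref{eq:main2}. \qed

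\subsection*{C. Proof of Proposition \ref{prop:rho}}

(i) Condition on $Y$. In the normal case, \eqref{eq:normal} makes $D$ and $Y$ independent.

(ii) Put $\xi=D/\|D\|_4$. By Skorokhod's representation, we may assume that $(\xi,Y)\to(\xi_\infty,Y_\infty)$ almost surely. The functions $(\xi,y)\mapsto\xi H(y)$, $H\in\mathcal H_4$, are uniformly Lipschitz on bounded sets. Their envelope $|\xi|\br Y^2$ is bounded in $L^{4/3}$ and so is uniformly integrable. Hence
\[
E\sup_{H\in\mathcal H_4}|\xi H(Y)-\xi_\infty H(Y_\infty)|\to0 .
\]
Uniform integrability and \eqref{eq:normal} also give $E(\xi_\infty Y_\infty)=0$. Thus $\xi_\infty$ is centered and independent of $Y_\infty$, and $E\{\xi_\infty H(Y_\infty)\}=0$ for all $H$.

(iii) We use the leave-one-out expansion of Stein's method \citep{stein1972}. Fix $H\in\mathcal H_p$ and $a$ with $\|aD\|_p\le1$. Put
\[
\xi_i=aD_i,\qquad \xi=\sum_i\xi_i,\qquad S=N^{-1/2}\sum_i\eta_i,\qquad S_{-i}=S-N^{-1/2}\eta_i .
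\]
We have $\|\xi\|_p\le1+\kappa$. Conditional Jensen's inequality gives $\|\xi_i\|_p\le C$, and orthogonality gives $\sum_i\|\xi_i\|_2\le CN^{1/2}$. The Marcinkiewicz--Zygmund inequality gives $\|S\|_p,\|S_{-i}\|_p\le C$. By H\"older's inequality, the growth bounds on $H$, and \eqref{eq:normal},
\begin{equation}\label{eq:replace}
|E\{aD\,H(Y)\}-E\{\xi H(S)\}|\le Cr,\qquad |E(\xi S)|\le Cr .
\end{equation}
The pair $(\xi_i,\eta_i)$ is centered and independent of $S_{-i}$. Taylor's theorem at $S_{-i}$ yields
\[
E\{\xi_iH(S)\}=N^{-1/2}E(\xi_i\eta_i)^\top E\nabla H(S_{-i})+r_i,
\]
where
\[
|r_i|\le\frac CN E\Big[|\xi_i||\eta_i|^2\big\{\br{S_{-i}}^{p-3}+(N^{-1/2}|\eta_i|)^{p-3}\big\}\Big]
\le C\big(N^{-1}\|\xi_i\|_2+N^{-3/2}\big).
\]
Also, $|E\nabla H(S_{-i})-E\nabla H(S)|\le CN^{-1/2}$ and $|E(\xi_i\eta_i)|\le C\|\xi_i\|_2$. Summing over $i$ gives
\[
|E\{\xi H(S)\}-E(\xi S)^\top E\nabla H(S)|\le CN^{-1/2}.
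\]
Since $|E\nabla H(S)|\le C$, the claim follows from \eqref{eq:replace}. \qed

\subsection*{D. Proof of Theorem \ref{thm:many}}

Put $Z=(\hphi-\phi)/\sigma$, and define
\[
\xi(s)=\frac{\{b(\phi+\sigma s)-\beta\}D}{\sigma},\qquad
X(y)=\int\xi(s)k(y-s)\,ds,\qquad
G=\int\frac{|\xi(s)|}{\br s^{m}}\,ds .
\]
Both $\xi$ and $X$ take values in $\R^d$, and $X(y)=\{b_\sigma(\phi+\sigma y)-\beta\}D/\sigma$. Minkowski's inequality gives $\|G\|_p\le\delta$. Since $\br s\le2\br y$ when $|y-s|\le1$, we have, simultaneously for all $y$,
\begin{equation}\label{eq:envelope}
|X(y)|+|\nabla X(y)|\le CG\br y^m .
\end{equation}

Let $Z'=(\hphi^{(1)}-\phi)/\sigma$. Definition \eqref{eq:two} becomes $Z'=Y-X(Z)$ and $(U^{(2)}-\theta)/\sigma=Y_1-X_1(Z')$. Hence
\begin{equation}\label{eq:three}
\sigma^{-2}\Ex(U^{(2)})=E\{X_1(Z')^2\}-2E[Y_1\{X_1(Z')-X_1(Y)\}]-2E\{Y_1X_1(Y)\}.
\end{equation}
Set $A=1+|Y|+|Z|+G$, so that $\|A\|_p\le C$. By \eqref{eq:envelope}, $|Z'-Y|\le CGA^m$, and every $y$ on the segment from $Y$ to $Z'$ satisfies $\br y\le CA^{m+1}$. A second use of \eqref{eq:envelope} gives
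\[
X_1(Z')^2\le CG^2A^{2m(m+1)},\qquad |Y_1|\,|X_1(Z')-X_1(Y)|\le CG^2A^{(m+1)^2}.
\]
Both powers of $A$ are at most $p-2$. By H\"older's inequality, the first two terms of \eqref{eq:three} are bounded in absolute value by $C\delta^2$.

For the third term, let $H_s(y)=y_1k(y-s)$. It vanishes at zero. Its first two derivatives vanish unless $|y-s|\le1$, and are bounded by $C\br y$. Because $m+1\le p-3$, it follows that $\br s^mH_s/C\in\mathcal H_p$. For each $s$, the variable $\xi_1(s)$ has the form $aD$ with nonrandom $a$. Fubini's theorem applies because $G\br Y^{m+1}$ is integrable, and so
\[
|E\{Y_1X_1(Y)\}|\le\int|E\{\xi_1(s)H_s(Y)\}|\,ds\le C\rho_p\int\frac{\|\xi_1(s)\|_p}{\br s^m}\,ds\le C\rho_p\delta .
\]
This completes the proof. \qed

\subsection*{E. Proof of Corollary \ref{cor:regular}}

\emph{Step 1: comparison of second moments.} Let $M(\phi)=E_\phi(W_\phi W_\phi^\top)$ and $|a|_\phi^2=aM(\phi)a^\top$. Suppose first that $t,\phi\in\Phi$ and $|t-\phi|\le\sigma$. Either part of B.3 gives
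\[
\chi^2(f_t\,\|\,f_\phi)\le C/n,\qquad E_t(a\Psi_\phi)^2\le(1+C\sigma)E_\phi(a\Psi_\phi)^2 .
\]
In case (a), this follows from $|f_t/f_\phi-1|\le C\sigma$. In case (b), apply the Cauchy--Schwarz inequality to $E_\phi\{(f_t/f_\phi-1)(a\Psi_\phi)^2\}$.

The likelihood ratio of the sample has second moment at most $(1+C/n)^n\le e^C$. Therefore
\[
\|a\Delta_\phi\|_{2,t}\le C\|a\Delta_\phi\|_{4,\phi}\le C\sigma|a|_\phi .
\]
By B.2, $\sigma\|a\Psi_\phi\|_{2,\phi}\le(1+\kappa\sigma)|a|_\phi$. As $W_t-W_\phi$ is nonrandom, we obtain
\[
\{\mathrm{var}_t(aW_t)\}^{1/2}\le\sigma\|a\Psi_\phi\|_{2,t}+\|a\Delta_\phi\|_{2,t}\le(1+C\sigma)|a|_\phi .
\]
Condition B.2 at $t$ gives $|E_t(aW_t)|\le\kappa\sigma|a|_t$. Since $\kappa^2\sigma^2\le1/2$, we conclude that $|a|_t\le(1+C\sigma)|a|_\phi$.

For general $t,\phi\in\Phi$, divide the segment between them into $\lceil|t-\phi|/\sigma\rceil$ equal pieces and apply this inequality in both directions. With $u=\sigma+|t-\phi|\le1+\kappa$, the result is
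\begin{equation}\label{eq:compare}
e^{-Cu}M(t)\preceq M(\phi)\preceq e^{Cu}M(t).
\end{equation}
By polarization, $|a\{M(t)-M(\phi)\}a'^\top|\le Cu|a|_t|a'|_t$ for all row vectors $a,a'$.

\emph{Step 2: variation of $\beta$.} Fix $j$, and let $a_t=(\iota_j,-\beta_j(t))$, where $\iota_j$ is the $j$th unit row vector of $\R^d$. Then $|a_t|_t\le\kappa\sigma$ by B.1 and the least squares property of $\beta$. Put $a=a_\phi-a_t=(0,\beta_j(t)-\beta_j(\phi))$. The normal equations at $\phi$ and $t$ give $aM(\phi)a_\phi^\top=aM(t)a_t^\top=0$. Thus
\[
|a|_\phi^2=a\{M(t)-M(\phi)\}a_t^\top\le Cu|a|_t|a_t|_t\le Cu\sigma|a|_\phi .
\]
Combining the $d$ rows, we have
\begin{equation}\label{eq:betalip}
\|\{\beta(t)-\beta(\phi)\}D\|_{2,\phi}\le C\sigma(\sigma+|t-\phi|).
\end{equation}

\emph{Step 3: the bounds.} Conditions B.1 and B.2 give $\|\hphi-\phi\|_p\le C\sigma$ and $\|Y\|_p\le C$. The variables $\eta_i=(I,-\beta)\Psi_\phi(x_i)$ satisfy $\|\eta_i\|_2\le C$ by B.2, and then $\|\eta_i\|_p\le C$ under either part of B.3. Proposition \ref{prop:rho}(iii), with $N=n$ and $r=C\sigma$, yields $\rho_p\le C\sigma$. Whenever $\delta\le C$, Theorem \ref{thm:many} therefore gives
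\begin{equation}\label{eq:last}
|\Ex(U^{(2)})|\le C\sigma^2(\delta^2+\sigma^2).
\end{equation}

Let $\xi(s)$ be as in Appendix D. For part (i), let $t$ be the projection of $\phi+\sigma s$ onto $\Phi$, so that $|t-\phi|\le\sigma|s|$. By B.2, \eqref{eq:compare} and \eqref{eq:betalip},
\begin{equation}\label{eq:xis}
\|\xi(s)\|_p\le C\|\xi(s)\|_2\le C\{e(t)+\sigma\br s\}.
\end{equation}
Since $\br s^{1-m}$ is integrable, $\delta\le C(\epsilon+\sigma)$. Part (i) follows from \eqref{eq:last}.

For part (ii), take $\phi\in\Phi_\tau$ and $t=\phi+\sigma s$. If $t\in\Phi$, then \eqref{eq:xis} holds and its right side is at most $C$. If $t\notin\Phi$, then $\sigma|s|\ge\tau$ and $\|\xi(s)\|_p=\|\hphi-\tphi\|_p/\sigma\le C$. Hence $\delta\le C$ and, with $e$ extended by zero,
\[
\delta\le C\sigma/\tau+C\int e(\phi+\sigma s)\br s^{-m}ds .
\]
The Cauchy--Schwarz inequality and Fubini's theorem give $\int_{\Phi_\tau}\delta^2d\phi\le C\sigma^2/\tau^2+C\int_\Phi e^2$. Integrating \eqref{eq:last} finishes the proof. \qed

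\subsection*{F. Proof of Theorem \ref{thm:lower}}

We use the van Trees inequality \citep{gill1995} in the following form. Consider a normal linear model with known variance, coefficients $\phi\in\prod_j[-l_j,l_j]$ and information matrix $\mathcal I$. Give the coefficients independent priors with densities $l_j^{-1}\cos^2\{\pi t/(2l_j)\}$, and put $\mathcal J=\mathrm{diag}(\pi^2/l_j^2)$. For every row vector $a$ with $a_1=1$, each estimator of the first coefficient has Bayes MSE at least $1/\{a(\mathcal I+\mathcal J)a^\top\}$.

\emph{Model I.} Here $\rho_4=0$ by Proposition \ref{prop:rho}(i), and the oracle MSE is $1/n$. Condition on $v_1,\dots,v_n$, whose law is free of $\phi$, and let $m_2=n^{-1}\sum_iv_i^2$. Then
\[
\mathcal I=n\begin{pmatrix}1&\bar v\\ \bar v&1+m_2\end{pmatrix},\qquad \mathcal J=\mathrm{diag}(\pi^2/100,\pi^2).
\]
Take $a=(1,-\bar v/4)$. Since $E(n\bar v^2)=1$ and $E(n\bar v^2m_2)=1+2/n$, for $n\ge10$ we have
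\[
E\{a(\mathcal I+\mathcal J)a^\top\}=n-\frac38+\frac{\pi^2}{100}+\frac{2+\pi^2}{16n}\le n-\frac15 .
\]
By Jensen's inequality, every estimator has Bayes MSE at least $(n-1/5)^{-1}\ge n^{-1}+(5n^2)^{-1}$. This proves the last assertion of the theorem.

\emph{Model II.} At every $\phi$, the oracle MSE is
\[
n^{-1}E(1-D)^2=n^{-1}-2\lambda n^{-3/2}+(1+\lambda^2)n^{-2}.
\]
With $a=(1,0)$, the Bayes MSE of every estimator is at least $(n+\pi^2)^{-1}\ge n^{-1}-\pi^2n^{-2}$. Hence
\begin{equation}\label{eq:II}
\inf_U\sup_\Phi\Ex(U)\ge2\lambda n^{-3/2}-12n^{-2}.
\end{equation}
To bound $\rho_4$, put $\xi=n^{1/2}D$ and $Y^0=n^{1/2}(\bar e,\bar e')$. They are independent, with $\xi\sim N(\lambda,1)$ and $Y^0$ standard normal. Moreover, $|Y-Y^0|=n^{-1/2}|\xi Y_1^0|$. For $H\in\mathcal H_4$,
\[
|E\{\xi H(Y)\}|\le\lambda|EH(Y^0)|+E\{|\xi|\,|H(Y)-H(Y^0)|\}\le C_0(\lambda+n^{-1/2}),
\]
with an absolute constant $C_0\ge1$. Since $\|\xi\|_4\ge1$, the right side bounds $\rho_4$.

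Given $\rho$, set $\lambda=\rho/(2C_0)$. If $\lambda\ge12n^{-1/2}$, then Model II has $\rho_4\le\rho$, and the right side of \eqref{eq:II} is at least $\lambda n^{-3/2}\ge c(n^{-2}+\rho n^{-3/2})$. Otherwise $\rho\le24C_0n^{-1/2}$, and Model I gives the claim. \qed

\subsection*{G. Proof of Proposition \ref{prop:one}}

Let $S$ be the second coordinate of a random vector with density $k$, and put $g_h(z)=E|z-hS|$. At $\phi=0$, we have $\tU=\bar e$. For $h\le1/2$, we have $U_h^{(1)}=\bar e+g_h(\bar z)\bar v$ on the event $|\bar z|\le1/2$. The complement has probability at most $2e^{-n/24}$, and both expressions have bounded fourth moments. Uniformly in $h\le1/2$, therefore,
\[
\Ex(U_h^{(1)})=E\{g_h(\bar z)^2\bar v^2\}+2E\{g_h(\bar z)\bar e\bar v\}+O(e^{-cn}).
\]
Let $q$ be the $N(0,3/n)$ density of $\bar z=\bar v+\bar e+\bar e'$. Normal conditioning gives
\[
E(\bar e\bar v\mid\bar z=z)=\frac{z^2-3/n}{9}=\frac{q''(z)}{n^2q(z)} .
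\]
Integration by parts gives $\int|z-t|q''(z)\,dz=2q(t)$. Thus
\begin{equation}\label{eq:onepass}
\Ex(U_h^{(1)})=E\{g_h(\bar z)^2\bar v^2\}+4n^{-2}Eq(hS)+O(e^{-cn}).
\end{equation}
For $h=0$, the first term is $O(n^{-2})$ and $q(0)=\{n/(6\pi)\}^{1/2}$. This proves the expansion.

By symmetry of $S$, we have $g_h\ge hE|S|$. If $h\ge n^{-1/3}$, the first term of \eqref{eq:onepass} is therefore at least $cn^{-5/3}$. If $h<n^{-1/3}$, then
\[
Eq(hS)\ge cn^{1/2}P(|S|\le n^{-1/6})\ge cn^{1/3},
\]
because the density of $S$ is continuous and positive at zero. The second term is then at least $cn^{-5/3}$. Both terms are nonnegative, and the result follows. \qed

\begin{thebibliography}{99}

\bibitem[Bates and Granger(1969)]{bates1969}
Bates, J. M. and C. W. J. Granger (1969). The combination of forecasts. \emph{Operational Research Quarterly} 20, 451--468.

\bibitem[Carroll et al.(1988)]{carroll1988}
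Carroll, R. J., C. F. J. Wu, and D. Ruppert (1988). The effect of estimating weights in weighted least squares. \emph{Journal of the American Statistical Association} 83, 1045--1054.

\bibitem[Chen and Zheng(2026)]{chen2026}
Chen, M. and J. Zheng (2026). XMSE-aware adaptive empirical Bayes estimation. arXiv:2606.26975.

\bibitem[Claeskens et al.(2016)]{claeskens2016}
Claeskens, G., J. R. Magnus, A. L. Vasnev, and W. Wang (2016). The forecast combination puzzle: A simple theoretical explanation. \emph{International Journal of Forecasting} 32, 754--762.

\bibitem[Gill and Levit(1995)]{gill1995}
Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

\bibitem[Graybill and Deal(1959)]{graybill1959}
Graybill, F. A. and R. B. Deal (1959). Combining unbiased estimators. \emph{Biometrics} 15, 543--550.

\bibitem[Guerre and Wang(2026)]{guerre2026}
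Guerre, E. and Y. Wang (2026). Aggregating many estimators using estimated weights. arXiv:2609.19415.

\bibitem[Hansen et al.(1996)]{hansen1996}
Hansen, L. P., J. Heaton, and A. Yaron (1996). Finite-sample properties of some alternative GMM estimators. \emph{Journal of Business \& Economic Statistics} 14, 262--280.

\bibitem[Hodges and Lehmann(1950)]{hodges1950}
Hodges, J. L. and E. L. Lehmann (1950). Some problems in minimax point estimation. \emph{Annals of Mathematical Statistics} 21, 182--197.

\bibitem[Kackar and Harville(1984)]{kackar1984}
Kackar, R. N. and D. A. Harville (1984). Approximations for standard errors of estimators of fixed and random effects in mixed linear models. \emph{Journal of the American Statistical Association} 79, 853--862.

\bibitem[Lavancier and Rochet(2016)]{lavancier2016}
Lavancier, F. and P. Rochet (2016). A general procedure to combine estimators. \emph{Computational Statistics \& Data Analysis} 94, 175--192. arXiv:1401.6371.

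\bibitem[McShane(1934)]{mcshane1934}
McShane, E. J. (1934). Extension of range of functions. \emph{Bulletin of the American Mathematical Society} 40, 837--842.

\bibitem[Newey and Smith(2004)]{newey2004}
Newey, W. K. and R. J. Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

\bibitem[Rothenberg(1984)]{rothenberg1984}
Rothenberg, T. J. (1984). Approximate normality of generalized least squares estimates. \emph{Econometrica} 52, 811--825.

\bibitem[Stein(1972)]{stein1972}
Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In \emph{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability}, Volume 2, 583--602.

\bibitem[Zhan et al.(2021)]{zhan2021}
Zhan, T., H. Fu, and J. Kang (2021). Deep neural networks guided ensemble learning for point estimation. arXiv:2105.06523.

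\end{thebibliography}
\end{document}
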